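\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\tr}{^{\sf T}}
\newcommand{\M}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\xs}{\mathbf{x}^\star}

\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\title{A Short Proof of Linear Speedup for ProxSkip in Distributed Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ProxSkip saves communication by skipping it at random. Guo, Alghunaim, Yuan, Condat, and Cao proved that its decentralized stochastic version has linear speedup in the number of nodes on non-convex, convex, and strongly convex problems. Their proof builds a separate metric for each eigenvalue of the network and measures the error against a moving reference point, which is generated by an auxiliary noise filter. We give a proof that needs neither device. It follows the distance from the state of the algorithm to a fixed set of drift-free states, in a norm that is a sum of three squares. One Lyapunov inequality then covers all three problem classes. We recover the full theorem under the same assumptions, with explicit constants, a stepsize range $8/3$ times as large, and contraction factor $1-\alpha\mu$ in place of $1-\alpha\mu/2$.
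\end{abstract}

\section{Introduction}
Suppose that $n\ge2$ nodes, each able to talk only to its neighbors in a graph, wish to solve
\begin{equation}\label{eq:problem}
f^\star=\min_{\M x\in\mathbb R^d}\Big[f(\M x):=\frac1n\sum_{i=1}^nf_i(\M x)\Big],\qquad f_i(\M x)=\E_{\xi_i\sim\mathcal D_i}[F_i(\M x,\xi_i)].
\end{equation}
Node $i$ sees the smooth function $f_i$ through stochastic gradients, and the distributions $\mathcal D_i$ may be unrelated. A method has \emph{linear speedup} if the leading term of its iteration complexity is proportional to $1/n$.

Taking several local steps between exchanges saves communication, but it lets each node drift toward its own minimizer \cite{Koloskova}. Control variates correct this drift, as in Scaffold \cite{Scaffold} and LED \cite{LED}, which communicate periodically, and in ProxSkip \cite{ProxSkip}, which communicates with probability $p$ at each step. The analyses of ProxSkip in \cite{ProxSkip,RandProx,HuHuang} require convexity and do not give linear speedup. Linear speedup is known for related methods, including LED \cite{LED}, Scaffold \cite{Scaffold,Mangold}, and gradient tracking on time-varying graphs \cite{TVGT}, but those results concern different recursions.

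For ProxSkip itself, the question was settled by Guo, Alghunaim, Yuan, Condat, and Cao \cite[Theorem 1]{Guo}. Theirs is the only proof of that theorem known to us, and it overcomes two obstacles. First, the Lyapunov function of \cite{ProxSkip} contracts the control variates at a rate proportional to $p^2$, while the theorem needs a rate proportional to $p$. They therefore diagonalize the network and design a $2\times2$ metric for each eigenvalue. Second, the ideal control variates depend on the point at which gradients are evaluated, and the natural point, the network average, is noisy. They therefore filter the noise to produce a predictable reference point, and then bound both the motion of this point and the energy of the filter. This leads us to ask:

\emph{Can the same theorem be proved in the original coordinates, without tracking a reference point?}

We show that it can. Table \ref{tab:compare} compares the two proofs, and our contributions are the following.
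\begin{itemize}
\item We measure the error as the distance to a \emph{fixed set}: the states in which all nodes agree and the control variates cancel the heterogeneity exactly. The next distance is at most the distance to the current nearest point. Hence no reference point moves during a step, and there is nothing to filter (Lemma \ref{lem:distance}).
\item Communication leaves $\M X+\M Y/p$ unchanged, where $\M X$ holds the iterates and $\M Y$ the control variates. Including the square of this quantity in the usual energy gives the rate proportional to $p$, by expanding squares twice (Lemma \ref{lem:linear}).
\item We write the descent of the network average in a form common to the non-convex (N-C), convex (C), and strongly convex (SC) cases (Lemma \ref{lem:average}). A single inequality then yields Theorem \ref{thm:main}, which contains \cite[Theorem 1]{Guo}.
\end{itemize}

\begin{table}[t]
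\centering
\renewcommand\arraystretch{1.3}
\caption{The two proofs. Here $\rho$ is the spectral gap, $\chi$ the damping parameter, and $\alpha$ the stepsize.}
\label{tab:compare}
\begin{tabular}{lll}
\hline
&\textbf{Guo et al. \cite{Guo}}&\textbf{this work}\\
\hline
coordinates&eigenbasis, permutation, matrix square roots&$(\M X,\M Y/p)$\\
quadratic form&one $2\times2$ matrix per eigenvalue, checked entrywise&sum of three squares\\
auxiliary recursions&noise filter and reference point&none\\
extra error terms&reference-gradient increment, filter energy&none\\
Lyapunov inequalities&one per problem class&one in total\\
largest stepsize&$p\rho/(320\chi L)$&$p\rho/(120\chi L)$\\
SC contraction factor&$1-\alpha\mu/2$&$1-\alpha\mu$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. The energy that we modify is that of \cite{ProxSkip,RandProx}. Hu and Huang \cite{HuHuang} showed that changing it can improve $p^2$ to $p$, and our extra square plays the role of the off-diagonal entries in the metrics of \cite{Guo}. From \cite{Guo} we also keep the overall plan: add a multiple of a consensus energy to a descent inequality for the average, and absorb the averaged gradient. Freezing the minimizer of an envelope for one step is the device used by Davis and Drusvyatskiy \cite{DD} for the Moreau envelope, and our fixed set resembles a slow manifold in singular perturbation theory \cite{KKO}. The estimates in Lemma \ref{lem:average} are standard \cite{Koloskova,Jakovetic}. These references are given for credit only, since every step is proved below.

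\section{Setup}
The setting is that of \cite{Guo}. At iteration $t$, node $i$ holds an iterate $\M x_i^t$, a control variate $\M y_i^t$, and a stochastic gradient $\M g_i^t=\nabla F_i(\M x_i^t,\xi_i^t)$. These vectors form the rows of $\M X^t,\M Y^t,\M G^t\in\mathbb R^{n\times d}$. If $\M X$ has rows $\M x_i$, then $\nabla F(\M X)$ is the matrix with rows $\nabla f_i(\M x_i)$. The network average is $\xb^t=\frac1n\sum_i\M x_i^t$.

\subsection{Network Graph}
The graph enters through a mixing matrix $\M W$ whose off-diagonal entries vanish outside the edge set.
\begin{ass}\label{ass:W}
$\M W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$.
\end{ass}
For a damping parameter $\chi\ge1$, we write
\[
\rho=1-\lambda_2,\qquad \M B=\frac{\M I-\M W}{2\chi}.
\]

\subsection{Algorithm Description}
Fix a stepsize $\alpha>0$, a probability $p\in(0,1]$, and a point $\M x^0\in\mathbb R^d$. ProxSkip starts from $\M X^0=\M 1(\M x^0)\tr$ and $\M Y^0=0$, and iterates
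\begin{equation}\label{eq:alg}
\M Z^t=\M X^t-\alpha\M G^t-\M Y^t,\qquad
\M X^{t+1}=\M Z^t-\theta_t\M B\M Z^t,\qquad
\M Y^{t+1}=\M Y^t+p\,\theta_t\M B\M Z^t.
\end{equation}
The coins $\theta_t\sim\mathrm{Bernoulli}(p)$ are shared by all nodes, and each is independent of the earlier coins and of the samples drawn up to and including iteration $t$. Nodes exchange messages only when $\theta_t=1$. This is Algorithm 1 of \cite{Guo}, whose matrix $\M W_a$ equals $\M I-\M B$.

\subsection{Assumptions}
Let $\mathcal F^t$ be generated by all samples and coins before iteration $t$, and write $\E_t=\E[\,\cdot\mid\mathcal F^t]$.
\begin{ass}\label{ass:smooth}
Every $\nabla f_i$ is $L$-Lipschitz, and $f$ has a minimizer $\xs$.
\end{ass}
\begin{ass}\label{ass:convex}
For some $\mu\in[0,L]$ and all $i,\M x,\M y$, we have $f_i(\M y)\ge f_i(\M x)+\langle\nabla f_i(\M x),\M y-\M x\rangle+\frac\mu2\|\M y-\M x\|^2$.
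\end{ass}
\begin{ass}\label{ass:noise}
Given $\mathcal F^t$, the samples $\xi_1^t,\dots,\xi_n^t$ are independent, $\E_t\M g_i^t=\nabla f_i(\M x_i^t)$, and $\frac1n\sum_i\E_t\|\M g_i^t-\nabla f_i(\M x_i^t)\|^2\le\sigma^2$.
\end{ass}

\section{Main Convergence Results}
Section \ref{sec:pre} recalls the result of \cite{Guo}, and Section \ref{sec:main} states the version that we prove.

\subsection{Preliminary}\label{sec:pre}
The starting point is described by
\[
F_0=f(\M x^0)-f^\star,\qquad R_0^2=\|\M x^0-\xs\|^2,\qquad \varsigma_0^2=\frac1n\sum_{i=1}^n\|\nabla f_i(\M x^0)-\nabla f(\M x^0)\|^2.
\]
Heterogeneity and noise enter the bounds through the two quantities
\begin{equation}\label{eq:hnu}
h=\frac{200\chi^2\alpha^3L\varsigma_0^2}{p^3\rho^2},\qquad
\nu=\frac{\alpha\sigma^2}{n}+\frac{80\chi L\alpha^2\sigma^2}{p\rho}.
\end{equation}
Theorem 1 of \cite{Guo} assumes $\chi\ge4$ and $\alpha\le p\rho/(320\chi L)$. In our notation, it bounds the left-hand sides of \eqref{eq:NC}, \eqref{eq:C}, and \eqref{eq:SC} below by, respectively,
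\[
\mathcal O\Big(\frac{F_0+Lh}{\alpha T}+L\nu\Big),\qquad
\mathcal O\Big(\frac{R_0^2+h}{\alpha T}+\nu\Big),\qquad
\Big(1-\frac{\alpha\mu}2\Big)^T(R_0^2+h)+\mathcal O\Big(\frac\nu\mu\Big).
\]

\subsection{Main Theorem---Explicit Rates for ProxSkip}\label{sec:main}
The following theorem implies all three bounds. Its proof occupies Sections \ref{sec:facts}, \ref{sec:lemmas}, and \ref{sec:finish} of the Appendix.

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:W}, \ref{ass:smooth}, and \ref{ass:noise} hold. Let $\chi\ge4$, $0<\alpha\le\frac{p\rho}{120\chi L}$, and $T\ge1$. With $h$ and $\nu$ as in \eqref{eq:hnu}, the iterates \eqref{eq:alg} satisfy the following.

\noindent\textbf{Non-convex:} With no further assumption,
\begin{equation}\label{eq:NC}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\xb^t)\|^2\le\frac{2F_0+Lh}{\alpha T}+L\nu.
\end{equation}
\noindent\textbf{Convex:} If Assumption \ref{ass:convex} also holds, then
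\begin{equation}\label{eq:C}
\frac1T\sum_{t=0}^{T-1}\E[f(\xb^t)-f^\star]\le\frac{R_0^2+h}{\alpha T}+\nu.
\end{equation}
\noindent\textbf{Strongly convex:} If Assumption \ref{ass:convex} holds with $\mu>0$, then
\begin{equation}\label{eq:SC}
\E\|\xb^T-\xs\|^2\le(1-\alpha\mu)^T(R_0^2+h)+\frac\nu\mu.
\end{equation}
\end{thm}

The only part of $\nu$ that is of first order in $\alpha$ is divided by $n$. Tuning the stepsize turns this into the communication bounds of \cite{Guo}.

\begin{cor}\label{cor:comm}
Let $0<\epsilon\le1/2$. In each case of Theorem \ref{thm:main}, a suitable choice of $\alpha$ and $T$ makes the left-hand side at most $\epsilon$, with an expected number of communication rounds
\[
\text{(N-)C: }\ \mathcal O\Big(\frac{p\sigma^2}{n\epsilon^2}+\sqrt{\frac{p\chi}{\rho}}\frac{\sigma}{\epsilon^{3/2}}+\frac{\chi}{\rho\epsilon}\Big),\qquad
\text{SC: }\ \mathcal O\Big(\Big[\frac{p\sigma^2}{n\epsilon}+\sqrt{\frac{p\chi}{\rho}}\frac{\sigma}{\sqrt\epsilon}+\frac\chi\rho\Big]\log\frac1\epsilon\Big).
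\]
The hidden constants depend only on $L,\mu,F_0,R_0,\varsigma_0$.
\end{cor}

\noindent\textbf{Speedup and heterogeneity.} When $\sigma>0$ and $\epsilon$ is small, the first term dominates. It is proportional to $p/n$ and does not involve the graph. Heterogeneity is measured only at $\M x^0$, and its effect vanishes as $T$ grows.

\section{Conclusion}
The linear speedup theorem for decentralized ProxSkip follows from three short estimates. The linear part of the iteration dissipates a sum of three squares. The distance to the drift-free states therefore contracts, up to the noise and the averaged gradient. Finally, the network average descends, up to that distance. Because the drift-free states form a fixed set, the same argument applies with and without convexity.

\bigskip
{\huge\noindent Appendix}

\section{Preliminaries}
\subsection{Basic Facts}\label{sec:facts}
The hypotheses common to the three cases of Theorem \ref{thm:main} are in force throughout. Set
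\[
m=\frac{\rho}{2\chi}\le\frac14,\qquad g=\frac{pm}{20},\qquad\text{so that the stepsize condition reads}\quad \alpha L\le\frac g3.
\]
Vectors carry the Euclidean norm. On $\mathbb R^{n\times d}$ we use the \emph{normalized} inner product $\langle\M A,\M A'\rangle=\frac1n\mathrm{Trace}(\M A\tr\M A')$ and its norm $\|\cdot\|$, in which $\nabla F$ is $L$-Lipschitz. If $\bar{\M a}$ is the mean of the rows of $\M A$, we write $\M A_\perp=\M A-\M 1\bar{\M a}\tr$, and we call $\M A$ \emph{centered} if $\bar{\M a}=0$. For every $\M w\in\mathbb R^d$,
\begin{equation}\label{eq:pyth}
\|\M A-\M 1\M w\tr\|^2=\|\bar{\M a}-\M w\|^2+\|\M A_\perp\|^2.
\end{equation}
The matrix $\M B$ is symmetric, its kernel is spanned by $\M 1$, and its other eigenvalues lie in $[m,1/4]$. So, with $\M B^\dagger$ its pseudoinverse,
\begin{equation}\label{eq:B}
m\|\M A_\perp\|^2\le\langle\M A,\M B\M A\rangle,\qquad
\|\M B\M A\|^2\le\tfrac14\langle\M A,\M B\M A\rangle,\qquad
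0\le\langle\M A,\M B^\dagger\M A\rangle\le\tfrac1m\|\M A\|^2,\qquad
\M B^\dagger\M B\M A=\M A_\perp.
\end{equation}
Let $\M S^t=\M G^t-\nabla F(\M X^t)$ be the noise and $\M v^t=\frac1n\sum_i\nabla f_i(\M x_i^t)$ the averaged gradient. Since $\M 1\tr\M B=0$, every $\M Y^t$ is centered. Averaging \eqref{eq:alg} and using Assumption \ref{ass:noise} gives
\begin{equation}\label{eq:mean}
\xb^{t+1}=\xb^t-\alpha\M v^t-\alpha\bar{\M s}^t,\qquad
\E_t\M S^t=0,\qquad \E_t\|\M S^t\|^2\le\sigma^2,\qquad \E_t\|\bar{\M s}^t\|^2\le\frac{\sigma^2}n.
\end{equation}
We regard $\E_t$ as integration against the conditional law of $(\M S^t,\theta_t)$. Under this law $(\M X^t,\M Y^t)$ is a constant, and $\M S^t$ and $\theta_t$ are independent.

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:comm}}
\subsection{A Norm, a Distance, and Three Descent Inequalities}\label{sec:lemmas}
Let $\mathcal H$ be the space of pairs $(\M X,\M D)$ of $n\times d$ matrices with $\M D$ centered. For $\theta\in\{0,1\}$, define a linear map on $\mathcal H$ by
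\[
\cT_\theta(\M X,\M D)=(\M Z-\theta\M B\M Z,\ \M D+\theta\M B\M Z),\qquad\text{where }\M Z=\M X-p\M D.
\]
In terms of the state $u^t=(\M X^t,\M Y^t/p)$, the iteration \eqref{eq:alg} is
\begin{equation}\label{eq:state}
u^{t+1}=\cT_{\theta_t}\big(u^t-\alpha(\M G^t,0)\big).
\end{equation}
The sum of the two components of $\cT_\theta$ does not depend on $\theta$. This suggests the inner-product norm
\[
\nH{(\M X,\M D)}^2=\tfrac45\|\M X\|^2+\tfrac15\|\M X+\M D\|^2+\langle\M D,\M B^\dagger\M D\rangle.
\]
From the definition and \eqref{eq:B},
\begin{equation}\label{eq:norm}
\nH{(\M X,0)}=\|\M X\|,\qquad \|\M X\|^2\le\tfrac54\nH{(\M X,\M D)}^2,\qquad \nH{(0,\M D)}^2\le\tfrac5{4m}\|\M D\|^2.
\end{equation}

\begin{lem}\label{lem:linear}
For every $(\M X,\M D)\in\mathcal H$ and $\theta\sim\mathrm{Bernoulli}(p)$,
\[
\E\nH{\cT_\theta(\M X,\M D)}^2\le\nH{(\M X,\M D)}^2-4g\nH{(\M X_\perp,\M D)}^2.
\]
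In particular, $\E\nH{\cT_\theta(\M X,0)}^2\le\|\M X\|^2$.
\end{lem}
\begin{IEEEproof}
Expand the squares, using $\M X=\M Z+p\M D$ in the first line and $\langle\M D,\M B^\dagger\M B\M Z\rangle=\langle\M D,\M Z_\perp\rangle=\langle\M D,\M Z\rangle$ in the second:
\begin{align*}
\nH{(\M Z,\M D)}^2-\nH{(\M X,\M D)}^2&=-2p\langle\M Z,\M D\rangle-\big(p^2+\tfrac{2p}5\big)\|\M D\|^2,\\
\nH{(\M Z-\M B\M Z,\M D+\M B\M Z)}^2-\nH{(\M Z,\M D)}^2&=2\langle\M Z,\M D\rangle-\tfrac35\langle\M Z,\M B\M Z\rangle+\tfrac45\|\M B\M Z\|^2.
\end{align*}
Add $p$ times the second line to the first. The terms $\langle\M Z,\M D\rangle$ cancel, and \eqref{eq:B} gives
\[
\E\nH{\cT_\theta(\M X,\M D)}^2-\nH{(\M X,\M D)}^2\le-\tfrac{2p}5\big(m\|\M Z_\perp\|^2+\|\M D\|^2\big).
\]
Next, $\M X_\perp=\M Z_\perp+p\M D$. The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, with $p\le1$ and $m\le1/4$, yields
\[
\nH{(\M X_\perp,\M D)}^2\le2\|\M Z_\perp\|^2+\big(\tfrac85+\tfrac85+\tfrac1m\big)\|\M D\|^2\le\tfrac2m\big(m\|\M Z_\perp\|^2+\|\M D\|^2\big).
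\]
The claim follows because $\frac{2p}5\cdot\frac m2=4g$.
\end{IEEEproof}

We now define the drift-free states $\phi(\M w)$ and the distance to them:
\[
\M H(\M w)=[\nabla F(\M 1\M w\tr)]_\perp,\qquad
\phi(\M w)=\Big(\M 1\M w\tr,\,-\frac\alpha p\M H(\M w)\Big),\qquad
\delta_t=\min_{\M w\in\mathbb R^d}\nH{u^t-\phi(\M w)}.
\]
The matrix $\M H(\M w)$ has rows $\nabla f_i(\M w)-\nabla f(\M w)$, and the map $\M H$ is $L$-Lipschitz. The minimum is attained, since the function being minimized is continuous and, by \eqref{eq:norm}, coercive. Moreover,
\begin{equation}\label{eq:fixed}
\phi(\M w)=\cT_\theta\big(\phi(\M w)-\alpha(\M H(\M w),0)\big)\qquad\text{for }\theta=0,1,
\end{equation}
because here $\M Z=\M 1\M w\tr$ and so $\M B\M Z=0$.

\begin{lem}\label{lem:distance}
We have $\delta_0^2\le\frac{5\alpha^2\varsigma_0^2}{4p^2m}$ and, for every $t\ge0$,
\[
\|\M X^t_\perp\|^2\le\tfrac54\delta_t^2,\qquad
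\E_t\delta_{t+1}^2\le(1-g)\delta_t^2+\frac{\alpha^2}g\|\M v^t\|^2+\alpha^2\sigma^2.
\]
\end{lem}
\begin{IEEEproof}
Since $u^0-\phi(\M x^0)=(0,\frac\alpha p\M H(\M x^0))$ and $\|\M H(\M x^0)\|=\varsigma_0$, the bound on $\delta_0$ follows from \eqref{eq:norm}.

Condition on $\mathcal F^t$, let $\M w$ attain $\delta_t$, and write $e=u^t-\phi(\M w)=(\M X^t-\M 1\M w\tr,\M D)$. By \eqref{eq:pyth} and \eqref{eq:norm},
\begin{equation}\label{eq:close}
\|\xb^t-\M w\|^2+\|\M X^t_\perp\|^2=\|\M X^t-\M 1\M w\tr\|^2\le\tfrac54\delta_t^2,
\end{equation}
which gives the bound on $\|\M X_\perp^t\|$.

\emph{The error $e$ contracts.} We have $u^t-\phi(\xb^t)=(\M X_\perp^t,\M D)+\frac\alpha p\big(0,\M H(\xb^t)-\M H(\M w)\big)$. Hence, by \eqref{eq:norm} and \eqref{eq:close},
\[
\delta_t\le\nH{u^t-\phi(\xb^t)}\le\nH{(\M X^t_\perp,\M D)}+\frac{5\alpha L}{4p\sqrt m}\,\delta_t.
\]
The last coefficient is at most $\sqrt m/48\le1/96$, so $\nH{(\M X_\perp^t,\M D)}^2\ge\frac34\delta_t^2$. Lemma \ref{lem:linear} now gives
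\begin{equation}\label{eq:contract}
\E_t\nH{\cT_{\theta_t}e}^2\le(1-3g)\delta_t^2\le\big(1-\tfrac{3g}2\big)^2\delta_t^2.
\end{equation}

\emph{One step with the same $\M w$.} Subtracting \eqref{eq:fixed} from \eqref{eq:state}, we get
\begin{equation}\label{eq:split}
u^{t+1}-\phi(\M w)=\cT_{\theta_t}e-\alpha\cT_{\theta_t}(\M A,0)-\alpha\cT_{\theta_t}(\M S^t,0),
\end{equation}
where $\M A=\nabla F(\M X^t)-\M H(\M w)=[\nabla F(\M X^t)-\nabla F(\M 1\M w\tr)]_\perp+\M 1(\M v^t)\tr$. By \eqref{eq:close} and $\alpha L\le g/3$,
\[
\alpha\|\M A\|\le\tfrac{\sqrt5}2\alpha L\delta_t+\alpha\|\M v^t\|\le\tfrac g2\delta_t+\alpha\|\M v^t\|.
\]
Given $\theta_t$, the first two terms on the right of \eqref{eq:split} are constants and the third has mean zero, so the cross term with the noise vanishes. Lemma \ref{lem:linear}, applied with $\M S^t$ fixed, bounds the second moment of the third term by $\alpha^2\E_t\|\M S^t\|^2\le\alpha^2\sigma^2$. For the first two terms we use the triangle inequality in $L^2$, together with \eqref{eq:contract} and Lemma \ref{lem:linear}. Since $\delta_{t+1}\le\nH{u^{t+1}-\phi(\M w)}$, we obtain
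\begin{align*}
\E_t\delta_{t+1}^2-\alpha^2\sigma^2\le\Big(\big(1-\tfrac{3g}2\big)\delta_t+\alpha\|\M A\|\Big)^2
\le\big((1-g)\delta_t+\alpha\|\M v^t\|\big)^2
\le(1-g)\delta_t^2+\frac{\alpha^2}g\|\M v^t\|^2.
\end{align*}
The last step is convexity of the square, with weights $1-g$ and $g$.
\end{IEEEproof}

It remains to follow the average. Define a potential $P\ge0$ and an error measure $Q\ge0$ by
\begin{align*}
\text{N-C:}\quad&P(\M x)=\tfrac2L\big(f(\M x)-f^\star\big),&&Q(\M x)=\tfrac1L\|\nabla f(\M x)\|^2,&&\text{with }\mu:=0;\\
\text{C and SC:}\quad&P(\M x)=\|\M x-\xs\|^2,&&Q(\M x)=f(\M x)-f^\star,&&\text{with $\mu$ from Assumption \ref{ass:convex}}.
\end{align*}

\begin{lem}\label{lem:average}
In each case,
\[
\E_tP(\xb^{t+1})\le(1-\alpha\mu)P(\xb^t)-\alpha Q(\xb^t)-\frac\alpha{4L}\|\M v^t\|^2+\alpha L\|\M X_\perp^t\|^2+\frac{\alpha^2\sigma^2}n.
\]
\end{lem}
\begin{IEEEproof}
We drop the superscript $t$. Since $\nabla P$ is $2$-Lipschitz, \eqref{eq:mean} gives
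\[
\E_tP(\xb^{t+1})\le P(\xb)-\alpha\langle\nabla P(\xb),\M v\rangle+\alpha^2\|\M v\|^2+\frac{\alpha^2\sigma^2}n.
\]
As $\alpha\le1/(4L)$, it suffices to show
\begin{equation}\label{eq:inner}
\langle\nabla P(\xb),\M v\rangle\ge\mu P(\xb)+Q(\xb)+\frac1{2L}\|\M v\|^2-L\|\M X_\perp\|^2.
\end{equation}
In the non-convex case, the left side equals $\frac1L\big(\|\nabla f(\xb)\|^2+\|\M v\|^2-\|\nabla f(\xb)-\M v\|^2\big)$, and $\|\nabla f(\xb)-\M v\|\le L\|\M X_\perp\|$. This proves \eqref{eq:inner}.

In the other two cases, expand $f_i$ around $\M x_i$, bounding $f_i(\M y)$ above by smoothness and $f_i(\xs)$ below by Assumption \ref{ass:convex}:
\[
f_i(\M y)-f_i(\xs)\le\langle\nabla f_i(\M x_i),\M y-\xs\rangle+\tfrac L2\|\M y-\M x_i\|^2-\tfrac\mu2\|\M x_i-\xs\|^2.
\]
Averaging over $i$ and using \eqref{eq:pyth}, we find for every $\M y$ that
\[
Q(\M y)\le\langle\M v,\M y-\xs\rangle+\tfrac L2\|\M y-\xb\|^2+\tfrac L2\|\M X_\perp\|^2-\tfrac\mu2P(\xb).
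\]
Add the instances $\M y=\xb$ and $\M y=\xb-\M v/L$, and discard $Q(\xb-\M v/L)\ge0$. Since $\nabla P(\xb)=2(\xb-\xs)$, the result is \eqref{eq:inner}.
\end{IEEEproof}

\subsection{Convergence Analysis: All Three Cases}\label{sec:finish}
\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Let $c=2\alpha L/g$ and $\mathcal L^t=P(\xb^t)+c\,\delta_t^2$. Add $c$ times the recursion of Lemma \ref{lem:distance} to Lemma \ref{lem:average}, and use $\|\M X_\perp^t\|^2\le\frac54\delta_t^2$. Because $\alpha\mu\le\alpha L\le g/3$, the coefficients of $\delta_t^2$ and $\|\M v^t\|^2$ satisfy
\[
c(1-g)+\tfrac54\alpha L=c\big(1-\tfrac{3g}8\big)\le c(1-\alpha\mu),\qquad
\frac{c\alpha^2}g-\frac\alpha{4L}\le\frac\alpha L\Big(\frac29-\frac14\Big)<0.
\]
By the definitions of $m$ and $g$, we also have $\frac{\alpha^2\sigma^2}n+c\alpha^2\sigma^2=\alpha\nu$ and $c\,\delta_0^2\le\frac{50\alpha^3L\varsigma_0^2}{p^3m^2}=h$. Therefore
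\begin{equation}\label{eq:lyap}
\E_t\mathcal L^{t+1}\le(1-\alpha\mu)\mathcal L^t-\alpha Q(\xb^t)+\alpha\nu,\qquad \mathcal L^0\le P(\M x^0)+h.
\end{equation}
Take expectations, which are finite by induction. Summing over $t<T$ and using $\mathcal L^t\ge0$ gives
\[
\frac1T\sum_{t=0}^{T-1}\E Q(\xb^t)\le\frac{P(\M x^0)+h}{\alpha T}+\nu.
\]
For the two choices of $(P,Q)$, this is \eqref{eq:NC} (after multiplying by $L$) and \eqref{eq:C}. If $\mu>0$, drop $Q$ from \eqref{eq:lyap} and iterate. This gives $\E P(\xb^T)\le\E\mathcal L^T\le(1-\alpha\mu)^T(R_0^2+h)+\nu/\mu$, which is \eqref{eq:SC}.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:comm}}
\begin{IEEEproof}
Choose
\[
\alpha=\min\Big\{\frac{p\rho}{120\chi L},\ \frac{n\epsilon}{\sigma^2},\ \sqrt{\frac{p\rho\epsilon}{80\chi L\sigma^2}}\Big\},
\]
omitting the last two entries if $\sigma=0$. Then $\nu\le2\epsilon$ and $h\le\varsigma_0^2/L^2$. So \eqref{eq:NC} and \eqref{eq:C} are $\mathcal O(\epsilon)$ for $T=\lceil1/(\alpha\epsilon)\rceil$, and \eqref{eq:SC} is $\mathcal O(\epsilon)$ for $T=\lceil\log(1/\epsilon)/(\alpha\mu)\rceil$. The expected number of communication rounds is $pT$, and
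\[
\frac p\alpha=\mathcal O\Big(\frac{p\sigma^2}{n\epsilon}+\sqrt{\frac{p\chi}\rho}\frac\sigma{\sqrt\epsilon}+\frac\chi\rho\Big).
\]
Rescaling $\epsilon$ by a constant completes the proof.
\end{IEEEproof}

\end{document}
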